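# Hierarchical structure from sparse occlusion sensitivity and deformation stability: statistical theory for image classification with convolutional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates of convergence for convolutional neural networks (CNNs) that avoid the curse of dimensionality are usually proved by assuming that the a posteriori probability is itself built like a CNN. In this paper such a structure is derived. We suppose that the a posteriori probability of a $d\times d$ image extends to partially occluded images with two properties: in each of them at most $s$ pixels change its value when occluded individually, and it is Lipschitz under deformations and changes of grey values. We show that it is then within $\varepsilon$ of an average, over window positions, of a hierarchical function whose nodes are circuits of size $(c\log d/\varepsilon)^{O(s)}$. Here $c$ depends only on $s$ and the Lipschitz constant. Consequently, the global minimiser of the empirical cross-entropy over a class of dilated CNNs reaches excess risk $\varepsilon$ from $(c\log d/\varepsilon)^{O(s)}$ observations. For $s\ge2$ no classifier improves the order of this exponent. If instead the $j$-th largest occlusion effect is bounded by $a_j$, then a sample size polylogarithmic in $d$ suffices at every fixed accuracy, for some not necessarily convolutional classifier, if and only if $\sum_j a_j<\infty$.

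## 1 Introduction

Convolutional neural networks (CNNs) classify images with millions of pixels from samples that are tiny by the standards of nonparametric statistics. The main statistical explanation is compositional structure, see, e.g., Poggio et al. (2017) and Schmidt-Hieber (2020). For images it was formalised in the hierarchical max-pooling model of Kohler, Krzyżak and Walter (2022). There the a posteriori probability is the maximum, over window positions, of a function computed recursively from the four quarters of the window. Kohler and Langer (2025) showed that in this model CNNs trained with cross-entropy loss converge at a rate whose exponent does not depend on the image size.

This line of work has since been extended to local pooling (Walter (2021)) and to over-parametrised networks trained by stochastic gradient descent (Kohler, Krzyżak and Sänger (2024)). Zhang, Shi and Zhou (2025) obtained optimal classification rates for general compositions of smooth functions and maxima. Other analyses start from a generative model, such as deformed templates (Chen, Langer and Schmidt-Hieber (2022)) or a random grammar (Ren et al. (2026)). In all these results a formula for the target or for the data is part of the hypothesis. They leave open why an image classification problem should have a structure that matches a CNN.

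It is natural to look for assumptions that only describe how the target reacts to changes of the image. The best known one is stability under deformations (Mallat (2012)). Bietti, Venturi and Bruna (2021) quantified the benefit of a version of it for kernel methods and found that the rates for Lipschitz targets remain cursed by the dimension. A second property is examined in the occlusion experiments of Zeiler and Fergus (2014): hiding a small part of an image affects the decision only at a few places, and these places vary from image to image. Networks with a bounded number of max-pooled features have a property of this kind by construction (Qi et al. (2017)). Tomasini and Wyart (2024) related sparsity to deformation stability inside a model that is hierarchical by definition.

In this paper we show that the two properties together imply a hierarchical structure. Assume that every partially occluded image has at most $s$ pivotal pixels and that the target is Lipschitz under deformations. We prove that the target is then uniformly close to an average, over window positions, of a quadtree composition. All nodes of one level compute the same function, and for fixed $s$ this function has size polylogarithmic in the side length $d$ of the image (Theorem 3). The pivotal pixels may be far apart, and nothing is assumed about how they are selected or combined. It follows that the empirical cross-entropy minimiser over a class of CNNs needs only polylogarithmically many observations, with an exponent of the optimal order in $s$ (Theorem 1). For general classifiers we also determine exactly how far the bound on the occlusion effects can be relaxed (Theorem 2).

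Several of our tools come from the theory of Boolean functions and from geometric algorithms. Gopalan et al. (2016) showed that functions of low sensitivity can be recovered from a small Hamming ball by majority votes. For our problem their construction gives circuits of size $d^{O(s)}$. Our bound on the effect of occluding whole regions combines an argument on small blocks, in the spirit of Kenyon and Kutin (2004) and Gärtner and Welzl (2001), with an argument of Knop et al. (2021). We also use shifted grids (Hochbaum and Maass (1985)), the merge-and-reduce scheme that goes back to Bentley and Saxe (1980), and the derandomisation of Adleman (1978). The main new step shows that the content of a square of any size can be replaced by polylogarithmically many of its pixels, and that a small circuit can choose them without seeing the rest of the image.

## 2 Problem Setting

### 2.1 Image classification

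Let $d\ge3$, $G=\{0,\dots,d-1\}^2$ and $\mathcal X=[0,1]^G$. We write $|\cdot|$ for the maximum norm on $\mathbb R^2$ and $\#S$ for the cardinality of $S$. Let $(\mathbf X,Y)$ take values in $\mathcal X\times\{-1,1\}$ and let
$$\eta(\mathbf x)=\mathbf P(Y=1\mid \mathbf X=\mathbf x)$$
be the a posteriori probability. We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$. The *excess risk* of $h:\mathcal X\to\mathbb R$ is
$$\mathcal E(h,f^*)=\mathbf P(\operatorname{sgn}h(\mathbf X)\ne Y)-\mathbf P(\operatorname{sgn}f^*(\mathbf X)\ne Y),\qquad f^*=2\eta-1 .$$
For a class $\mathcal P$ of distributions, $n^*(\mathcal P,\varepsilon)$ denotes the smallest $n$ for which some classifier has expected excess risk at most $\varepsilon$ under every member of $\mathcal P$.

With the cross-entropy loss $\varphi(t)=\log(1+e^{-t})$ we set
$$\mathcal E^\varphi(h)=\mathbf E\,\varphi(Yh(\mathbf X)),\qquad \mathcal E_n^\varphi(h)=\frac1n\sum_{i=1}^n\varphi(Y_ih(\mathbf X_i)).$$
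The minimiser of $\mathcal E^\varphi$ is $f_\varphi^*=\log(\eta/(1-\eta))$. The *excess $\varphi$-risk* is
$$\mathcal E^\varphi(h,f^*_\varphi)=\mathcal E^\varphi(h)-\mathcal E^\varphi(f^*_\varphi)=\mathbf E\,\mathrm{kl}\Big(\eta(\mathbf X),\frac1{1+e^{-h(\mathbf X)}}\Big),$$
where $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. We use two elementary bounds, the first of which is due to Zhang (2004).

**Lemma 1.** **a)** $\mathcal E(h,f^*)\le\sqrt{2\,\mathcal E^\varphi(h,f_\varphi^*)}$.

**b)** If $p\in[0,1]$ and $q\in[\varepsilon,1-\varepsilon]$, then $\mathrm{kl}(p,q)\le(1+\log(1/\varepsilon))\,|p-q|$.

### 2.2 Occlusion and deformation

For $\mathbf x\in\mathcal X$ and $S\subseteq G$ we call $\mathbf x_S=(x_u)_{u\in S}$ a *fragment* of $\mathbf x$. The pixels in $S$ are visible and the others are occluded. A *rule* on a set $\mathcal X_0\subseteq\mathcal X$ is a function
$$F:\{\mathbf x_S:\mathbf x\in\mathcal X_0,\ S\subseteq G\}\to[0,1].$$
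One should think of $\mathcal X_0$ as the set of images that actually occur.

**Definition 1.** A pixel $u\in S$ is **pivotal** for $\mathbf x_S$ if $F(\mathbf x_{S\setminus\{u\}})\neq F(\mathbf x_S)$. The rule $F$ is **$s$-sparse** if every fragment has at most $s$ pivotal pixels.

The definition concerns only the removal of one pixel. It puts no bound on the number of pixels whose uncovering or recolouring would change the value.

**Definition 2.** A fragment $\mathbf x'_{S'}$ is a **$\delta$-deformation** of $\mathbf x_S$ if there is a bijection $\tau:S\to S'$ such that for all $u,v\in S$
$$|(\tau u-\tau v)-(u-v)|\le\delta\,|u-v|\qquad\text{and}\qquad|x'_{\tau u}-x_u|\le\delta. \tag{1}$$
The rule $F$ is **$C$-stable** if $|F(\mathbf x'_{S'})-F(\mathbf x_S)|\le C\delta$ for all such pairs in its domain and all $\delta\in[0,1/2]$.

The first inequality in (1) says that the displacement field $u\mapsto\tau u-u$ is $\delta$-Lipschitz. The case $\delta=0$ gives translation invariance.

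**Example 1.** Let $I=\{0,\dots,\kappa-1\}^2$ and let $f:[0,1]^I\to[0,1]$ be $C_0$-Lipschitz in the maximum norm. With $\max\emptyset=0$, the rule
$$F(\mathbf x_S)=\max\{f(\mathbf x_{u+I}):u+I\subseteq S\}$$
is $\kappa^2$-sparse and $\max\{C_0,2\kappa\}$-stable. This covers the hierarchical max-pooling models of Kohler and Langer (2025), whose components have smoothness $p\ge1$.

**Example 2.** Let $\psi$ be Lipschitz with values in $[0,1]$. The maximum of
$$\psi\Big((x_{u_i})_i,\ \big(\log|u_i-u_j|,\ (u_i-u_j)/|u_i-u_j|\big)_{i<j}\Big)$$
over distinct $u_1,\dots,u_s\in S$ is $s$-sparse and stable, with a constant independent of $d$. It describes a flexible constellation that may span the whole image.

Lipschitz functions of finitely many sparse and stable rules are again sparse and stable. These examples happen to be given by formulas, but our results do not require one.

### 2.3 Convolutional neural networks

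We use ReLU networks with dilated $2\times2$ filters (cf. Yu and Koltun (2016)) and global average pooling. Let $\sigma(t)=\max\{t,0\}$. The zero-padded input has two channels, $o^{(0)}(u)=(1,x_u)$ for $u\in G$ and $o^{(0)}(u)=(0,0)$ for $u\in\mathbb Z^2\setminus G$. A network of size $K\ge2$ has $K$ layers with $K$ channels each,
$$o^{(r)}(u)=\sigma\Big(\mathbf b_r+\sum_{e\in\{0,1\}^2}\mathbf W_{r,e}\,o^{(r-1)}(u+\Delta_re)\Big)\qquad(r=1,\dots,K).$$
Its output is
$$\frac1{\Delta_0^2}\sum_{u\in\{-\Delta_0+1,\dots,0\}^2}\big(w_0+\mathbf w^\top o^{(K)}(u)\big),$$
truncated to $[-\log K,\log K]$. Let $\mathcal F_K$ be the class of these functions for which $\Delta_0,\dots,\Delta_K\in\{1,2,4,\dots\}$ are at most $dK$ and all weights and biases lie in $[-d^2K,d^2K]$. Our estimate is
$$\hat f_n^{CNN}\in\operatorname*{arg\,min}_{h\in\mathcal F_{K_n}}\mathcal E_n^\varphi(h),\qquad K_n=\lceil n^{1/8}\rceil. \tag{2}$$
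A measurable minimiser exists by compactness. Like Kohler and Langer (2025), we study the global minimiser and make no claim about gradient descent.

## 3 Main Result

Our assumption has parameters $s\in\mathbb N$ and $C\ge1$, and a misspecification level $\rho\ge0$.

**Assumption 1.** There are a measurable set $\mathcal X_0\subseteq\mathcal X$ and an $s$-sparse, $C$-stable rule $F$ on $\mathcal X_0$, measurable on complete images, such that
$$\mathbf P(\mathbf X\notin\mathcal X_0)+\mathbf E\big\{|\eta(\mathbf X)-F(\mathbf X)|\,\mathbb 1\{\mathbf X\in\mathcal X_0\}\big\}\le\rho .$$

No density, independence or margin condition is imposed. We write $\mathcal P_d(s,C)$ for the class of distributions that satisfy Assumption 1 with $\rho=0$.

**Theorem 1.** **a)** There are an absolute constant $c_1$ and a constant $c_2=c_2(s,C)$ such that, under Assumption 1, for all $d\ge3$ and $n\ge2$
$$\mathbf E\{\mathcal E(\hat f_n^{CNN},f^*)\}\le c_2\Big((\log d)\cdot n^{-\frac1{c_1s}}+\rho\log n\Big)^{1/2}.$$

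**b)** Let $s\ge2$, $d\ge2^s$ and $0<\varepsilon\le1/32$. There is a constant $c_3=c_3(s)>0$ such that
$$n^*(\mathcal P_d(s,C),\varepsilon)\ge c_3\,(\log d)^{s-1}\,\varepsilon^{-(s+1)} .$$

**Remark 1.** For $\rho=0$ the estimate reaches excess risk $\varepsilon$ from $(c_2^2\log d/\varepsilon^2)^{c_1s}$ observations, and it does not use $s$ or $C$. By part b), the exponents of both $\log d$ and $1/\varepsilon$ have the optimal order in $s$. We have not optimised $c_1$, and $c_2$ grows quickly with $s$. For the hierarchical max-pooling model itself, the rates in the papers cited above are faster. The gain here is that no such model is assumed.

**Remark 2.** Stability cannot be replaced by translation invariance. Already for $s=2$ the sample size would then be at least of order $d^2/\varepsilon^2$, see Appendix A.2.

Sparsity cannot be dropped either. To see how far it can be weakened, let $\mathbf a=(a_j)_{j\ge1}$ be a nonincreasing, nonnegative sequence that does not depend on $d$.

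**Assumption 2.** There are a measurable set $\mathcal X_0$ with $\mathbf P(\mathbf X\in\mathcal X_0)=1$ and a $C$-stable rule $F$ on $\mathcal X_0$ that equals $\eta$ on $\mathcal X_0$. For every fragment $\mathbf x_S$ and every $j\le\#S$, the $j$-th largest of the numbers $|F(\mathbf x_S)-F(\mathbf x_{S\setminus\{u\}})|$, $u\in S$, is at most $a_j$.

We write $\mathcal Q_d(\mathbf a,C)$ for the corresponding class. Sparsity is the case $a_j=\mathbb 1\{j\le s\}$.

**Theorem 2.** Let $C\ge1$.

**a)** If $\sum_ja_j<\infty$, then for every $\varepsilon\in(0,1)$ there is a $k$ such that $n^*(\mathcal Q_d(\mathbf a,C),\varepsilon)=O((\log d)^k)$ as $d\to\infty$.

**b)** If $\sum_ja_j=\infty$, then there is an $\varepsilon>0$ such that $n^*(\mathcal Q_d(\mathbf a,C),\varepsilon)/(\log d)^k\to\infty$ for every $k$.

**Remark 3.** For $a_j=j^{-r}$ the threshold is $r=1$. The classifier in Theorem 2 a) is not the estimate (2). We do not know whether CNNs of polylogarithmic size suffice for every summable sequence.

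**On the proof.** Theorem 1 a) follows from Lemma 1 a) and the usual decomposition for empirical risk minimisers.

**Lemma 2.** We have
$$\mathbf E\{\mathcal E^\varphi(\hat f_n^{CNN},f^*_\varphi)\}\le2\,\mathbf E\sup_{h\in\mathcal F_{K_n}}|\mathcal E^\varphi(h)-\mathcal E^\varphi_n(h)|+\inf_{h\in\mathcal F_{K_n}}\mathcal E^\varphi(h,f^*_\varphi).$$

The first term is bounded by counting weights. The difficulty lies in the second term, because Assumption 1 provides no representation of $\eta$ that a network could imitate.

## 4 Approximation error

We first show that such a representation exists. For $m\in\mathbb N$ and $\omega\in[0,1)$ define the quantised and padded image by
$$q(\mathbf x)_u=\lfloor mx_u+\omega\rfloor\quad(u\in G),\qquad q(\mathbf x)_u=-1\quad(u\in\mathbb Z^2\setminus G).$$
We encode $i\in\{-1,\dots,m\}$ by the bits $\langle i\rangle=(\mathbb 1\{i\ge t\})_{t=0}^m$. Circuits consist of constants, NOT gates and AND gates with two inputs. Their size counts inputs, gates and outputs.

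**Definition 3.** Let $I=\{0,\dots,2^l-1\}^2$. A function $f:\{-1,\dots,m\}^I\to\{0,\frac1m,\dots,1\}$ satisfies a **hierarchical model of level $l$ and size $W$** if there are circuits $g_1,\dots,g_l$ of size at most $W$ such that $f_l=\langle mf\rangle$, where $f_0(i)=\langle i\rangle$ and
$$f_k(\mathbf y)=g_k\big(f_{k-1}(\mathbf y_{1,1}),f_{k-1}(\mathbf y_{2,1}),f_{k-1}(\mathbf y_{1,2}),f_{k-1}(\mathbf y_{2,2})\big).$$
Here $\mathbf y_{i,j}$ are the four quarters of the $2^k\times2^k$ array $\mathbf y$.

This is the recursion of Kohler, Krzyżak and Walter (2022) with two changes. A node passes on a short string of bits instead of one real number, and all nodes of a level compute the same function. The bound on $W$ is essential, since without it every function would qualify.

**Theorem 3.** There are an absolute constant $c_4$ and a constant $c_5=c_5(s,C)$ with the following property. For $d\ge3$ and $\varepsilon\in(0,1/2]$ there are integers $m\le(c_5\log d/\varepsilon)^2$ and $l$ with $2d\le2^l\le2dm$ such that, for every $\omega\in[0,1)$ and every $s$-sparse, $C$-stable rule $F$ on a set $\mathcal X_0$, some $f$ satisfying a hierarchical model of level $l$ and size $m^{c_4s}$ fulfils
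$$\sup_{\mathbf x\in\mathcal X_0}\ \frac1{\#U}\sum_{u\in U}\big|f(q(\mathbf x)_{u+I})-F(\mathbf x)\big|\le\varepsilon,\qquad U=\{-2^{l-1}+1,\dots,0\}^2 .$$

The proof rests on four lemmas, which are proved in the appendix. The first passes from single pixels to arbitrary regions, with constants that do not depend on the number of pixels. Let $V$ be a finite set. As in Definition 1, we call $\Phi:2^V\to\mathbb R$ $s$-sparse if every $S\subseteq V$ has at most $s$ pivotal elements. A set $D\subseteq S$ is *sensitive for $S$* if $\Phi(S\setminus D)\ne\Phi(S)$.

**Lemma 3.** Let $\Phi,\Phi_1,\dots,\Phi_t$ be $s$-sparse, let $S\subseteq V$ and put $b=(4s)^{4s}$.

**a)** There is an $S'\subseteq S$ with $\#S'\le st$ and $\Phi_i(S')=\Phi_i(S)$ for all $i$.

**b)** Any family of pairwise disjoint sets that are sensitive for $S$ has at most $b$ members.

**c)** If $D$ is a random set with $\mathbf P(v\in D)\le\gamma$ for all $v\in V$, then $\mathbf P(\Phi(S\setminus D)\ne\Phi(S))\le8b^2\gamma$.

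Part c) requires no independence. It allows us to occlude a randomly shifted grid of thin strips at all scales simultaneously. The remaining pixels form a discrete Cantor set, in which distinct squares are well separated.

To describe this set, let $m\ge4$ be a power of two and let $J$ be the smallest integer with $m^J\ge2d$. We assume $J\le m$ and put
$$N=m^{50s},\qquad M=2sN,\qquad\xi=\frac{2C+1}m,\qquad\zeta=2\xi+4\xi\log_2(2N^2).$$
For $0\le k\le J$ let
$$\Omega_k=\Big\{v=\sum_{i=0}^{k-1}v^{(i)}m^i:\ v^{(i)}\in\{1,\dots,m-1\}^2\Big\}$$
be the set of positions without a zero digit. We set $v^{(i)}=0$ for $i<0$. A *$k$-cell* is a set $m^kz+\Omega_k$ with $z\in\Omega_{J-k}$. We order $\Omega_J$ lexicographically by $(v^{(J-1)},\dots,v^{(0)})$, so that cells are intervals. For $v<v'$ let $k$ be the smallest level of a cell that contains both points, and define
$$\operatorname{gap}(v,v')=\big(k;\ v^{(k-1)},v^{(k-2)},v^{(k-3)};\ v'^{(k-1)},v'^{(k-2)},v'^{(k-3)}\big).$$
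A *configuration* is a set of positions, each carrying a colour in $\{0,\dots,m\}$. The *word* $w(A)$ of a configuration $A\subseteq\Omega_J$ lists, in order, its colours and the gaps between consecutive points.

A *$k$-context* is a pair $(z,T)$, where $z\in\Omega_{J-k}$ and $T\subseteq\Omega_J$ is a configuration of at most $2s$ points outside the cell $m^kz+\Omega_k$. For a configuration $A\subseteq\Omega_k$ we write $A[z,T]=(m^kz+A)\cup T$.

**Lemma 4.** **a)** If two configurations have the same word, then the order-preserving bijection between them satisfies the first inequality in (1) with $\delta=2/m$.

**b)** The word of a subset of $A$ can be computed in polynomial time from $w(A)$ and the indices of the retained points.

**c)** There are at most $N$ words with at most $2s+1$ points. For each $k$, the $k$-contexts induce at most $N$ different maps $A\mapsto w(A[z,T])$.

The next lemma evaluates the rule on large fragments from a short table. It adapts the majority rule of Gopalan et al. (2016).

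**Lemma 5.** Let $F$ be an $s$-sparse, $C$-stable rule on $\mathcal X_0$. There is a function $H$ from words to $\{0,\frac1m,\dots,1\}$ such that
$$|H(w(S-u))-F(\mathbf x_S)|\le\xi$$
for all $\mathbf x\in\mathcal X_0$, $u\in\mathbb Z^2$ and $S\subseteq G$ with $S-u\subseteq\Omega_J$, where the point $v-u$ has colour $q(\mathbf x)_v$. Given the values of $H$ on words with at most $2s$ points, its value on a word with $r$ points can be computed in time polynomial in $r$ and $N$. The polynomial does not depend on $s$.

Fix $k\in\{1,\dots,J\}$. By Lemma 4 c) the functions $A\mapsto H(w(A[z,T]))$ can be listed as $H_1,\dots,H_N$, with repetitions if necessary. We call $j$ *regular for $A$* if, on the subsets of $A$, the function $H_j$ is uniformly within $\xi$ of an $s$-sparse function. Contexts that occur in an actual image will turn out to be regular.

**Lemma 6.** There is a circuit of size $N^{O(1)}$, with an absolute exponent, that maps every configuration $A\subseteq\Omega_k$ with at most $m^2M$ points to a subset $\Pi_k(A)$ with at most $M$ points, such that
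$$|H_j(\Pi_k(A))-H_j(A)|\le\zeta\qquad\text{for every $j$ that is regular for $A$.}$$

The function $f$ of Theorem 3 repeatedly merges the configurations of neighbouring cells and applies $\Pi_k$. At the root it applies $H$. The errors of the many cells of one level do not add up, because by Lemma 3 b) it suffices to account for $b$ of them.

Since all nodes of a level use the same circuit, a hierarchical model is computed at all window positions by one convolutional network. This gives the bound we need.

**Theorem 4.** There are an absolute constant $c_6\ge1$ and a constant $c_7=c_7(s,C)$ such that, under Assumption 1, for $\varepsilon\in(0,1/2]$ and $K\ge(c_7\log d/\varepsilon)^{c_6s}$
$$\inf_{h\in\mathcal F_K}\mathcal E^\varphi(h,f^*_\varphi)\le(1+\log K)(\rho+3\varepsilon).$$

## 5 Generalisation error

Because of weight sharing, a network in $\mathcal F_K$ has $O(K^3)$ weights whatever the size of the image. The side length $d$ enters the covering number only through the range of the weights and of the dilations.

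**Lemma 7.** There is an absolute constant $c_8$ such that for $K,n\ge2$
$$\mathbf E\sup_{h\in\mathcal F_K}|\mathcal E^\varphi(h)-\mathcal E_n^\varphi(h)|\le c_8\,(1+\log K)\,K^2\sqrt{\frac{\log(dKn)}n}.$$

The proof is given in the appendix.

## A FURTHER PROOFS

### A.1 Proofs of Section 2

**Proof of Lemma 1.** **a)** Put $\bar h=1/(1+e^{-h})$. By Theorem 2.2 in Devroye, Györfi and Lugosi (1996), $\mathcal E(h,f^*)\le2\,\mathbf E|\eta(\mathbf X)-\bar h(\mathbf X)|$. Now apply the Cauchy–Schwarz inequality and Pinsker's inequality $2(p-q)^2\le\mathrm{kl}(p,q)$.

**b)** By symmetry let $p\ge q$. Convexity of $\mathrm{kl}(\cdot,q)$ on $[q,1]$ and $q\log(1/q)\le1-q$ give
$$\mathrm{kl}(p,q)\le\frac{p-q}{1-q}\log\frac1q\le(p-q)\Big(1+\log\frac1q\Big).\qquad\square$$

**Verification of the examples.** In both examples only the pixels of one maximising window or tuple can be pivotal.

In Example 1 stability is trivial for $\delta\ge1/(2\kappa)$, so let $\delta<1/(2\kappa)$. If $|u-v|<\kappa$ or $|\tau u-\tau v|<\kappa$, then $|u-v|<2\kappa$. Hence the integer vector $(\tau u-\tau v)-(u-v)$ has norm less than one and vanishes. Thus $\tau$ and $\tau^{-1}$ translate visible windows to visible windows, and the maximum changes by at most $C_0\delta$.

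In Example 2 a $\delta$-deformation changes every argument of $\psi$ by at most $2\delta$. $\square$

### A.2 Proofs of Section 3

**Proof of Lemma 2.** For $h\in\mathcal F_{K_n}$ we have $\mathcal E_n^\varphi(\hat f_n^{CNN})\le\mathcal E^\varphi_n(h)$. Replacing both empirical risks by $\mathcal E^\varphi$ costs at most twice the supremum. $\square$

**Proof of Theorem 1 a).** Put $c_1=16c_6$ and $\varepsilon=c_7(\log d)K_n^{-1/(c_6s)}$. If $\varepsilon>1/2$, the claimed bound exceeds one for large $c_2$, and there is nothing to prove. Otherwise Lemma 2, Lemma 7 and Theorem 4 give
$$\mathbf E\{\mathcal E^\varphi(\hat f_n^{CNN},f_\varphi^*)\}\le c\log n\,\Big(\sqrt{\log(dn)}\,n^{-1/4}+\rho+(\log d)\,n^{-\frac1{8c_6s}}\Big)\le c'\Big(\rho\log n+(\log d)\,n^{-\frac1{c_1s}}\Big),$$
where $c$ and $c'$ depend only on $s$ and $C$. Lemma 1 a) and Jensen's inequality complete the proof. $\square$

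The lower bounds use Assouad's method in the following form.

**Lemma 8.** Let $0<\gamma\le1/4$ and consider $N_0$ distinct images. Suppose that, for every choice of signs, $\mathcal P$ contains the distribution under which $\mathbf X$ is uniform on these images and $\eta=\frac12\pm\gamma$ on them. Then $n^*(\mathcal P,\gamma/4)>N_0/(32\gamma^2)$.

**Proof.** Let $n\le N_0/(32\gamma^2)$. If two choices of signs differ at one image, the Kullback–Leibler divergence between the laws of the samples is
$$\frac n{N_0}\,2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le\frac{16\gamma^2n}{N_0}\le\frac12 .$$
Their total variation distance is therefore at most $1/2$. Under uniformly random signs, any classifier disagrees with the Bayes classifier at each image with probability at least $1/4$. Each disagreement costs $2\gamma/N_0$, so the average excess risk is at least $\gamma/2$. $\square$

We apply the lemma to *test images*. Let $L=\lfloor\log_2(d-1)\rfloor$ and $\theta\in(0,1/4]$. A test image has grey value $1$ at the origin, which we call the *anchor*. It has *markers* at some of the positions $(2^j,0)$, $1\le j\le L$, with grey values in $(\frac14+\theta\mathbb Z)\cap[\frac14,\frac34]$. All other pixels are $0$.

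Consider a rule on a set of test images with three properties: its values lie in an interval of length $\theta$, it is constant on the fragments without the anchor, and on the other fragments it depends only on the positions and grey values of the visible markers. Every such rule is $1$-stable. This is clear for $\delta\ge\theta$. A $\delta$-deformation with $\delta<\theta$ preserves all grey values, so it preserves visibility of the anchor. If the anchor is visible, it is fixed, and a marker at $(2^j,0)$ is sent to a marker within distance $2^j/4$. This is the same position, so the value of the rule does not change.

**Proof of Theorem 1 b).** Put $\gamma=4\varepsilon$ and $\theta=2\gamma\le1/4$. Let $\mathcal X_0$ consist of all test images with exactly $s-1$ markers. Their number is
$$N_0\ge\binom L{s-1}(2\theta)^{-(s-1)}\ge\Big(\frac L{16(s-1)\varepsilon}\Big)^{s-1},$$
since $L\ge s-1$. Assign a sign to each of them. Put $F=\frac12+\gamma$ on the fragments that show the anchor and all $s-1$ markers of an image with positive sign, and $F=\frac12-\gamma$ on all other fragments. This rule is $1$-stable. It is $s$-sparse because only the anchor and the markers can be pivotal. Lemma 8 gives the claim. $\square$

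For Remark 2, use the $d^2-1$ images with the anchor and one marker of grey value $1/2$ at an arbitrary position. The same definition of $F$ gives a $2$-sparse, translation invariant rule, and Lemma 8 applies with $N_0=d^2-1$.

**Proof of Theorem 2.** **a)** Choose $k_0\ge1$ with $\sum_{i>k_0}a_{\lceil i/2\rceil}\le\varepsilon/8$, and put $\delta=\varepsilon/(8(C+1))$.

We define the *type* of a fragment with at most $k_0$ pixels as follows. List the pixels in lexicographic order and record $\lfloor x_u/\delta\rfloor$ for each of them. For each pair record $j=\lfloor\log_2|u-v|\rfloor$ and the vector $\lfloor(u-v)/(\delta2^j)\rfloor$. Fragments of the same type are $\delta$-deformations of each other, and there are $O((\log d)^{k_0^2})$ types.

A *table* assigns a value in $\delta\mathbb Z\cap[0,1]$ to each type. We extend it recursively to all fragments by letting $\tilde F(\mathbf x_S)$, for $\#S>k_0$, be the lower median of the values $\tilde F(\mathbf x_{S\setminus\{u\}})$, $u\in S$.

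Let $F$ be as in Assumption 2. For each type that occurs in its domain, choose one fragment and round its value. The resulting table satisfies $|\tilde F-F|\le(C+1)\delta$ on fragments with at most $k_0$ pixels. In a fragment with $i>k_0$ pixels, more than half of the pixels have an occlusion effect of at most $a_{\lceil i/2\rceil}$. So the maximal error grows by at most $a_{\lceil i/2\rceil}$ from size $i-1$ to size $i$. It follows that $|\tilde F-\eta|\le\varepsilon/4$ on $\mathcal X_0$, and $\operatorname{sgn}(2\tilde F-1)$ has excess risk at most $\varepsilon/2$.

The number $N_1$ of tables satisfies $\log N_1=O((\log d)^{k_0^2})$. By Hoeffding's inequality, minimising the empirical misclassification error over the $N_1$ classifiers gives expected excess risk at most $\varepsilon/2+\sqrt{2\log(2N_1)/n}$. This proves a) with $k=k_0^2$.

**b)** Put $\gamma=\min\{a_1/2,1/8\}>0$, $\varepsilon=\gamma/4$ and $\theta=1/4$. Fix $k\in\mathbb N$ and define
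$$\beta(i)=\min\Big\{2\gamma,\ \sum_{t=k+1}^{i+1}a_t\Big\},$$
so that $\beta(i)=0$ for $i<k$. Since the series diverges, there is a $k'\ge k$, independent of $d$, with $\beta(k')=2\gamma$.

Let $d$ be so large that $L\ge k'$. Let $\mathcal M$ be a maximal family of $k'$-subsets of $\{1,\dots,L\}$ any two of which share fewer than $k$ elements. By maximality,
$$\#\mathcal M\ge\binom L{k'}\Big/\Big(\binom{k'}k\binom{L-k}{k'-k}\Big)=\binom Lk\Big/\binom{k'}k^2 .$$
Each member of $\mathcal M$ defines a test image with markers of grey value $1/2$. Assign signs to these images. If the anchor and exactly $i$ markers are visible, and these markers are contained in a member with positive sign, put $F=\frac12-\gamma+\beta(i)$. Otherwise put $F=\frac12-\gamma$. This rule is $1$-stable.

Any $k$ markers determine the member of $\mathcal M$. Hence $F$ equals $\frac12-\gamma$ on all fragments of an image with negative sign. On a complete image with positive sign it equals $\frac12+\gamma$. In a fragment of such an image with $i$ visible markers, the effect of the anchor is at most $2\gamma\le a_1$, that of each marker is at most $a_{i+1}$, and all other effects vanish. So Assumption 2 holds.

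Lemma 8 now gives $n^*\ge c\,(\log d)^k$ for large $d$, with $c>0$ independent of $d$. Since $k$ was arbitrary and $\varepsilon$ does not depend on $k$, the claim follows. $\square$

### A.3 Proofs of Section 4

We repeatedly use that, if $\Phi$ is $s$-sparse, then so are $S\mapsto\Phi(S\setminus D)$ and $S\mapsto\Phi(S\cup D)$ for every fixed $D$.

**Proof of Lemma 3.** **a)** Take an inclusion-minimal $S'\subseteq S$ with $\Phi_i(S')=\Phi_i(S)$ for all $i$. Every element of $S'$ is pivotal at $S'$ for some $\Phi_i$.

**b)** Let $D_1,\dots,D_t$ be disjoint and sensitive for $S$, with $t\ge1$. Apply a) to $\Phi$ and the $t$ functions $\Phi(\cdot\setminus D_i)$, and replace $S$ by $S'$ and $D_i$ by $D_i\cap S'$. The sets $D_i$ remain sensitive, and now $\#S\le s(t+1)\le2st$. Hence at least $t/2$ of them have at most $4s$ elements.

Let $D$ contain each element of $S$ independently with probability $p=1/(4s)$, and put $S_0=S\setminus D$. Let $\mathcal A$ be the event that $\Phi$ is not constant on the sets between $S_0$ and $S$. It occurs whenever $D$ contains some $D_i$. Since the $D_i$ are disjoint,
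$$1-\mathbf P(\mathcal A)\le(1-p^{4s})^{t/2}\le e^{-t/(2b)}. \tag{3}$$

On $\mathcal A$, take an inclusion-minimal $T\subseteq D$ with $\Phi(S_0\cup T)\ne\Phi(S_0)$. Then $T$ is nonempty and all its elements are pivotal for $Q=S_0\cup T$. For fixed $T\subseteq Q\subseteq S$ we have
$$\mathbf P(S_0=Q\setminus T)=\mathbf P(S_0=Q)\Big(\frac p{1-p}\Big)^{\#T}.$$
Summing over $Q$ and over the nonempty sets $T$ of pivotal elements of $Q$ gives
$$\mathbf P(\mathcal A)\le\Big(1+\frac p{1-p}\Big)^s-1=(1-p)^{-s}-1\le\frac13 .$$
Together with (3) this yields $t\le2b\log(3/2)\le b$.

**c)** We follow the argument for Lemma 3.2 in Knop et al. (2021). We may assume that $\Phi$ is not constant. Consider all sets $S^*\subseteq V$ and all random sets $D^*$ that are almost surely sensitive for $S^*$. Let $1/B$ be the minimum of $\max_v\mathbf P(v\in D^*)$ over these pairs. It is attained by compactness, and it is at least $1/\#V$. For any $S$ and any random $D$, conditioning $D\cap S$ on being sensitive shows that
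$$\mathbf P(\Phi(S\setminus D)\ne\Phi(S))\le B\max_v\mathbf P(v\in D). \tag{4}$$
It remains to prove $B\le8b^2$.

Let $(S^*,D^*)$ attain the minimum, put $t=2b$, and let $D_1,\dots,D_t$ be independent copies of $D^*$. Let $E$ be the set of points that lie in at least two of the $D_j$. Let $E_i$ be the set of points that lie in at least two of the $D_j$ with $j\ne i$. Each of these sets contains a given point with probability at most $t^2/(2B^2)$. Moreover $E_i$ is independent of $D_i$, and $D_i\cup E=D_i\cup E_i$.

Apply (4) to $(S^*,E)$ and, conditionally on $D_i$, to $(S^*\setminus D_i,E_i)$. With probability at least $1-t^2/B$ we get
$$\Phi(S^*\setminus E)=\Phi(S^*)\neq\Phi(S^*\setminus D_i)=\Phi(S^*\setminus(D_i\cup E)),$$
and then $D_i\setminus E$ is sensitive for $S^*\setminus E$. The sets $D_i\setminus E$ are disjoint. Taking expectations in b) gives $t(1-t^2/B)\le b$, that is, $B\le2t^2=8b^2$. $\square$

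**Proof of Lemma 4.** We begin with **b)**. It suffices to compute $\operatorname{gap}(v,v'')$ from $\operatorname{gap}(v,v')$ and $\operatorname{gap}(v',v'')$ for $v<v'<v''$. Let $k$ and $k'$ be the levels of the two given gaps. By symmetry let $k\ge k'$. Since cells are nested intervals, the level of $(v,v'')$ is $k$. The required digits of $v$ are recorded in the first gap. Now let $k-3\le i<k$. If $i\ge k'$, then $v''^{(i)}=v'^{(i)}$, which is recorded in the first gap. If $i<k'$, then $k'-3\le i<k'$, and $v''^{(i)}$ is recorded in the second gap.

**a)** By b), the word determines the gap of every pair $v<v'$. Let $k$ be its level. In the sum $v-v'=\sum_{i<k}(v^{(i)}-v'^{(i)})m^i$ the gap determines the terms with $i\ge k-3$. The remaining terms sum to a vector of norm at most $m^{k-3}$. Hence
$$|(\tau v-\tau v')-(v-v')|\le2m^{k-3}.$$
It remains to show $|v-v'|\ge m^{k-2}$, which is clear for $k=1$. For $k\ge2$ consider a coordinate in which the digits with index $k-1$ differ. A multiple of $m^{k-1}$ separates the two numbers. The larger number exceeds this multiple by at least $m^{k-2}$, because its next digit is not zero.

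**c)** There are at most $Jm^{12}\le m^{13}$ gaps and at most $m^2$ colours. So there are at most $m^{15i}$ words with $i$ points. The number of words with at most $2s+1$ points, even with one point marked, is therefore at most $(2s+1)^2m^{45s}\le N$.

Fix a point $c\in\Omega_k$ with colour $0$. We claim that the word $w(\{c\}[z,T])$, with the point $m^kz+c$ marked, determines $w(A[z,T])$ for every $A$. For $A=\emptyset$ this follows from b). Otherwise the points of $m^kz+A$ take the place of the marked point in the order. The gaps among them depend only on $A$. A gap between a point $t\in T$ and a point $m^kz+v$ has the same level, and records the same digits of $t$, as the gap between $t$ and the marked point. Among the digits of $m^kz+v$ that it records, those with index at least $k$ agree with the digits of the marked point, and the others are digits of $v$. This proves the claim. $\square$

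**Proof of Lemma 5.** Consider a word with at most $2s$ points. If it arises from some triple $(\mathbf x,S,u)$ as in the lemma, choose one such triple and let $H$ be $F(\mathbf x_S)$ rounded to a multiple of $1/m$. Otherwise put $H=0$. By Lemma 4 a) and the definition of $q$, any two fragments with the same word are $(2/m)$-deformations of each other. So the error bound holds for $\#S\le2s$.

For a longer word, let $H$ be the median of its values on the $2s+1$ words obtained by deleting one of the first $2s+1$ points. This is well defined by Lemma 4 b). If the word arises from $\mathbf x_S$, at least $s+1$ of these deletions leave $F$ unchanged. By induction on $\#S$, at least $s+1$ of the $2s+1$ values are within $\xi$ of $F(\mathbf x_S)$, and so is their median.

After $i$ deletions the recursion has reached words that consist of $2s$ of the first $2s+i$ points, followed by all later points. For a given input and a given $i$, such a word is determined by its initial part with at most $2s+1$ points. By Lemma 4 c), at most $N$ distinct words occur at depth $i$. We generate these lists for increasing $i$, removing duplicates, and then evaluate $H$ for decreasing $i$. This involves at most $(r+1)N$ words, each with at most $2s+1\le N$ successors. $\square$

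**Proof of Lemma 6.** *Step 1: a randomised procedure.* Start with $A'=A$. As long as $\#A'>M$, compute
$$P_j=\{v\in A':|H_j(A')-H_j(A'\setminus\{v\})|>2\xi\}\qquad(j=1,\dots,N).$$
Call a point *protected* if it lies in some $P_j$ with $\#P_j\le s$. At most $sN<\#A'/2$ points are protected. Delete a uniformly chosen unprotected point and repeat.

The randomness can be supplied by a *seed* whose law does not depend on $A$. The seed contains one uniform permutation of $\{1,\dots,m^2M\}$ for each step, and we delete the unprotected point whose index comes first. We say that $j$ *fails* if the final set satisfies $|H_j(A')-H_j(A)|>\zeta$.

Let $j$ be regular for $A$, and let $\Psi$ be an $s$-sparse function within $\xi$ of $H_j$. Every point of $P_j$ is pivotal for $\Psi$ at $A'$. So $\#P_j\le s$, and all points of $P_j$ are protected. Each deletion therefore changes $\Psi$ by at most $4\xi$. Moreover, given the past, a deletion changes $\Psi$ at all with probability at most $2s/\#A'$. The number $\nu$ of deletions that change $\Psi$ thus satisfies
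$$\mathbf E\,2^\nu\le\prod_{i=M+1}^{m^2M}\Big(1+\frac{2s}i\Big)\le m^{4s}\le N .$$
By Markov's inequality, $\nu\le\log_2(2N^2)$ with probability at least $1-1/(2N)$. On this event $|H_j(A')-H_j(A)|\le2\xi+4\xi\nu\le\zeta$. Hence a regular index fails with probability at most $1/(2N)$.

*Step 2: fixing the randomness.* An input $A$ is described by at most $m^2M\cdot3m^2\le N^2$ bits. Draw $r=4N^4$ independent seeds. For fixed $A$ and regular $j$, Hoeffding's inequality bounds the probability that $j$ fails for at least $r/N$ seeds by $e^{-2N^2}$. Since $N2^{N^2}e^{-2N^2}<1$, we can fix the seeds such that, for every $A$, every regular index fails for fewer than $r/N$ of them.

The deterministic algorithm runs the procedure with all $r$ seeds. It *accepts* those indices that fail for fewer than $r/N$ seeds. There are at most $N$ accepted indices, so for some seed none of them fails. Let $\Pi_k(A)$ be the result for the first such seed. All regular indices are accepted, which gives the claimed inequality.

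*Step 3: size.* Besides $A$, the algorithm reads the table of $H$, one context for each $H_j$, and the seeds. These data have length $N^{O(1)}$, and by Lemma 5 the running time is $N^{O(1)}$. Both exponents are absolute. A computation of polynomial length is simulated by a circuit of polynomial size (Theorem 6.6 in Arora and Barak (2009)). We fix all its inputs other than $A$. $\square$

**Proof of Theorem 3.** Let $m=2^\mu\geq4$ with $m\ge J$, to be chosen at the end, and put $l=\mu J$. Then $2d\le2^l=m^J\le2dm$.

*Step 1: the hierarchical function.* To every $m^k\times m^k$ array $\mathbf y$ with entries in $\{-1,\dots,m\}$ we assign a configuration $A'_k(\mathbf y)\subseteq\Omega_k$ with at most $M$ points. For $k=0$ it is empty if the entry is $-1$. Otherwise it is the single point of $\Omega_0$, coloured by the entry. For $k\ge1$ split $\mathbf y$ into blocks $\mathbf y^e$, $e\in\{0,\dots,m-1\}^2$, of side length $m^{k-1}$, and set
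$$A_k(\mathbf y)=\bigcup_{e\in\{1,\dots,m-1\}^2}\big(m^{k-1}e+A'_{k-1}(\mathbf y^e)\big),\qquad A'_k(\mathbf y)=\Pi_k(A_k(\mathbf y)).$$
The first row and the first column of blocks are thus discarded. Finally put $f(\mathbf y)=H(w(A'_J(\mathbf y)))$.

One step of this recursion corresponds to $\mu$ levels in Definition 3. The first $\mu-1$ of them concatenate their inputs, and the last forms the union and applies $\Pi_k$. The top level also evaluates $H$. By Lemmas 5 and 6, $f$ satisfies a hierarchical model of level $l$ and size $N^{O(1)}\le m^{c_4s}$.

*Step 2: one cell.* Fix $\mathbf x\in\mathcal X_0$ and $u\in U$, and run the recursion on the window $q(\mathbf x)_{u+I}$. In the coordinates of the window the image occupies $G-u\subseteq I$. Put
$$V=(G-u)\cap\Omega_J,\qquad\Phi(S)=F(\mathbf x_{S+u})\quad(S\subseteq V).$$
Then $\Phi$ is $s$-sparse, and Lemma 5 gives
$$|H(w(S))-\Phi(S)|\le\xi\qquad(S\subseteq V). \tag{5}$$
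For a $k$-cell $R=m^kz+\Omega_k$ with $k\ge1$, let $A'_R\subseteq A_R\subseteq V\cap R$ be the two configurations computed for $R$, moved to their position in the window. We claim that
$$|\Phi(A_R\cup T)-\Phi(A'_R\cup T)|\le\zeta+2\xi\qquad\text{for every }T\subseteq V\setminus R. \tag{6}$$

By Lemma 3 a), applied to $\Phi(A_R\cup\cdot)$ and $\Phi(A'_R\cup\cdot)$, we may assume $\#T\le2s$. Then $(z,T)$ is a $k$-context. Let $H_j$ be its function. By (5), on the subsets of $A_R-m^kz$ it is within $\xi$ of the $s$-sparse function $A\mapsto\Phi(A[z,T])$. So $j$ is regular, and (6) follows from Lemma 6 and (5).

*Step 3: one level.* Put $S_0=V$, and let $S_k$ be the union of the sets $A'_R$ over all $k$-cells $R$. The union of the sets $A_R$ over the same cells is $S_{k-1}$. Choose an inclusion-minimal family $\mathcal R$ of $k$-cells such that
$$\tilde S=S_k\cup\bigcup_{R\in\mathcal R}A_R$$
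satisfies $\Phi(\tilde S)=\Phi(S_{k-1})$. By minimality the disjoint sets $A_R\setminus A'_R$, $R\in\mathcal R$, are sensitive for $\tilde S$. Lemma 3 b) gives $\#\mathcal R\le b$. Removing these sets one at a time and using (6), we obtain
$$|\Phi(S_{k-1})-\Phi(S_k)|\le b(\zeta+2\xi).$$
Summing over $k$ and applying (5) to $S_J$ yields
$$|f(q(\mathbf x)_{u+I})-F(\mathbf x_{V+u})|\le\xi+Jb(\zeta+2\xi). \tag{7}$$

*Step 4: the discarded pixels.* Now let $u$ be uniform on $U$. For $v\in G$, each coordinate of $v-u$ is uniform on $m^J/2$ numbers in $\{0,\dots,m^J-1\}$. A given digit is therefore zero with probability at most $2/m$. Hence $v\notin V+u$ with probability at most $4J/m$. By Lemma 3 c),
$$\mathbf P\big(F(\mathbf x_{V+u})\neq F(\mathbf x)\big)\le32b^2J/m .$$
Together with (7), the average in the theorem is at most
$$\xi+Jb(\zeta+2\xi)+\frac{32b^2J}m\le\frac{c\log d}{\sqrt m}$$
for a constant $c=c(s,C)\ge2$. Here we used $J\le\log_2(2d)$ and $\log N=50s\log m$. Let $m$ be the smallest power of two with $m\ge(c\log d/\varepsilon)^2$. Then $m\ge\max\{4,J\}$, and the theorem holds with $c_5=2c$. $\square$

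**Proof of Theorem 4.** Let $m$ and $l$ be as in Theorem 3 and put $\theta=\varepsilon/d^2$. Call an image *critical* if $mx_u+\omega\in(t-\theta,t)$ for some $u\in G$ and $t\in\mathbb Z$. For uniformly distributed $\omega$, a fixed image is critical with probability at most $d^2\theta=\varepsilon$. By Fubini's theorem we can fix $\omega$ such that $\mathbf X$ is critical with probability at most $\varepsilon$. Let $f$ be given by Theorem 3 for this $\omega$ and the rule $F$ of Assumption 1, and write $W=m^{c_4s}$.

Let $\chi_u$ denote the first input channel. The first two layers of our network compute
$$\sigma\Big(\chi_u-\sigma\big((t-\omega-mx_u)/\theta\big)\Big)\qquad(t=0,\dots,m).$$
If $\mathbf x$ is not critical, these values are the bits $\langle q(\mathbf x)_u\rangle$ at every $u\in\mathbb Z^2$.

Suppose that the channels at every position $u$ hold $f_{k-1}$, evaluated on the square of side length $2^{k-1}$ with corner $u$. One layer with dilation $2^{k-1}$ collects the four arguments of $g_k$. On bits, AND is $\sigma(y+y'-1)$, NOT is $\sigma(1-y)$, and copying is $\sigma(y)$. So at most $W$ further layers with $W$ channels compute $g_k$, simultaneously at all positions. After at most $2+l(W+1)$ layers the channels at $u$ hold $\langle mf(q(\mathbf x)_{u+I})\rangle$. The remaining layers copy these bits.

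For $p\in[0,1]$ let $\bar p$ be the nearest point of $[\varepsilon,1-\varepsilon]$, and put $\lambda(p)=\log(\bar p/(1-\bar p))$. For $0\le i\le m$, the number $\lambda(i/m)$ is an affine function of $\langle i\rangle$ with coefficients bounded by $2\log(1/\varepsilon)$. With $\Delta_0=2^{l-1}$ the network therefore outputs
$$h(\mathbf x)=\frac1{\#U}\sum_{u\in U}\lambda\big(f(q(\mathbf x)_{u+I})\big)$$
on every image that is not critical. Its weights are at most $2md^2/\varepsilon$ and its dilations are at most $dm$. For suitable $c_6$ and $c_7$, the hypothesis on $K$ implies $K\ge\max\{2+l(W+1),\,2m/\varepsilon\}$. Then the network belongs to $\mathcal F_K$, and the truncation does not affect the displayed values.

Let $\mathbf x\in\mathcal X_0$ be not critical. By convexity of $\varphi$, Lemma 1 b) and Theorem 3, the conditional excess $\varphi$-risk of $h$ at $\mathbf x$ is at most
$$\frac1{\#U}\sum_{u\in U}\mathrm{kl}\Big(\eta(\mathbf x),\overline{f(q(\mathbf x)_{u+I})}\Big)\le(1+\log K)\big(|\eta(\mathbf x)-F(\mathbf x)|+2\varepsilon\big).$$
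At every other image it is at most $\varphi(-\log K)\le1+\log K$. Integrating and using Assumption 1 gives the claim. $\square$

### A.4 Proofs of Section 5

**Proof of Lemma 7.** Fix $\Delta_0,\dots,\Delta_K$ and put $\Lambda=5d^2K^2$. Each unit has at most $4K$ inputs and one bias. By induction, the values in layer $r$ are at most $\Lambda^r$. Changing every weight and bias by at most $\delta$, within the allowed range, changes these values by at most $r\Lambda^r\delta$. Averaging and truncation do not increase distances, so the output changes by at most $(K+1)\Lambda^{K+1}\delta$.

There are at most $7K^3$ weights and biases, and at most $(dK)^{K+1}$ choices of $\Delta_0,\dots,\Delta_K$. Discretising the weights gives a $1/n$-cover of $\mathcal F_K$ in the supremum norm whose cardinality $\mathcal N$ satisfies $\log\mathcal N\le cK^4\log(dKn)$, with an absolute constant $c$.

The loss $\varphi$ is $1$-Lipschitz, and $0\le\varphi(yh(\mathbf x))\le1+\log K$ for $h\in\mathcal F_K$. Hoeffding's maximal inequality for the finite cover gives
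$$\mathbf E\sup_{h\in\mathcal F_K}|\mathcal E^\varphi(h)-\mathcal E^\varphi_n(h)|\le\frac2n+(1+\log K)\sqrt{\frac{\log(2\mathcal N)}{2n}},$$
which implies the assertion. $\square$
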